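# A Sharp Threshold for the Existence of Spurious Equilibria-free Contrasts for Non-zero Skewness Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when $n$ whitened mixtures of skewed sources admit a contrast whose critical points, saddles included, are all nondegenerate and all separating. The gradient algorithm of such a contrast separates the sources from every initial state, without lateral connections. Suppose that the sources fall into classes according to the magnitude of their skewness. For all class sizes, we estimate the least possible number of equilibria within a factor $e^{O(n)}$. It follows that the desired contrast exists if every class has at most $cn^{2/3}$ members, and does not exist if there are at most $cn^{1/3}$ classes. When only non-zero skewness is assumed and $n$ is large, the least number of spurious equilibria per separating solution is $n^{n/4}e^{O(n)}$. For symmetric sources, one identically distributed pair already forces spurious equilibria.

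**Key Words:** blind source separation, skewness, spurious equilibria, Morse theory, symmetric groups.

## 1 Introduction

Choi, Liu and Cichocki [6] proved that whitened outputs $y_1,\dots,y_n$ separate skewed sources if and only if $E\{y_iy_j^2\}=0$ for all $i\ne j$. These are $n(n-1)$ equations for an orthogonal matrix with half as many parameters. To impose them all, their network carries $n(n-1)/2$ lateral weights, and its equilibria are not isolated. It is natural to ask whether this redundancy is necessary. Can the feedforward weights alone follow the gradient of a contrast whose critical points are nondegenerate and all separating?

Earlier work treats particular algorithms. The deflation method of Delfosse and Loubaton [7] avoids spurious stable equilibria but retains unstable ones. Wei [19] studies the spurious fixed points of FastICA. Ribot, Seigal and Zwiernik [13] prove uniqueness for pairwise mean independent sources, again with $n(n-1)$ equations. The only positive answer for general $n$ that we know requires the sources to have pairwise different cumulants. Separation is then an eigenvalue problem [5], to which Brockett's flow [3] applies.

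We show that skewed sources can share their cumulants in groups of size up to order $n^{2/3}$, and that this order is sharp. The existence statement uses only 3rd-order cumulants. The impossibility statement covers every functional of the output distribution.

The proof counts the critical points needed on the orthogonal group modulo permutations within classes. The closest topological work concerns the quotient by all signed permutations. Weber and Wojciechowski [18] applied critical point theory to that space to bound the number of Auerbach bases from below, and its cohomology is studied in [8, 9]. Our spaces are different, and the threshold requires a matching upper bound. For this we prove a bound on the homology of symmetric groups that is uniform in the coefficient module. We then cancel critical points, following ideas of Swan [15] and Sharko [14].

## 2 Network Model and Learning Algorithm

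The observation is $\mathbf x=\mathbf A\mathbf s$ and the output is $\mathbf y=\mathbf W\mathbf x$. Fix disjoint non-empty open intervals $I_1,\dots,I_r\subset(0,\infty)$ and positive integers $n_1,\dots,n_r$ with sum $n$. We assume the following.

**A1:** $\mathbf A\in\mathbb R^{n\times n}$ is invertible.

**A2:** The sources are independent, with zero mean, unit variance and finite skewness $\kappa_j=E\{s_j^3\}$.

**A3:** Exactly $n_a$ of the numbers $|\kappa_j|$ lie in $I_a$. These sources form *class* $a$.

The hypothesis of [6] is the case $r=1$, $I_1=(0,\infty)$. After changing signs and labels, we may assume that all $\kappa_j>0$ and that the sources are listed class by class. We keep the output white, so that $\mathbf Q=\mathbf W\mathbf A$ lies in the orthogonal group $O(n)$.

A *contrast* is any real functional $\Phi$ of the distribution of $\mathbf y$. It is *regular* if $f(\mathbf Q)=\Phi(\mathbf Q\mathbf s)$ is a Morse function on $O(n)$ for all sources satisfying A2 and A3. This means that $f$ is smooth, with nonsingular Hessian at each critical point. The associated learning algorithm is

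$$\frac{d\mathbf W}{dt}=-\boldsymbol\Omega\,\mathbf W, \tag{1}$$

where $\boldsymbol\Omega$ is the gradient at $\boldsymbol\Xi=0$ of $\Phi(e^{\boldsymbol\Xi}\mathbf y)$ over skew-symmetric $\boldsymbol\Xi$. This is the gradient flow of $f$, so every trajectory converges exponentially to a critical point.

An equilibrium is *separating* if $\mathbf Q$ is one of the $2^nn!$ signed permutation matrices, and *spurious* otherwise. We study

$$\sigma=\min_{\Phi\ \mathrm{regular}}\ \sup_{\mathbf s}\ \frac{\text{number of spurious equilibria of (1)}}{2^n\,n!}. \tag{2}$$

## 3 Analysis of the Equilibria

Let $\Gamma=S_{n_1}\times\dots\times S_{n_r}$ be the group of permutation matrices that preserve the classes, and put $X=O(n)/\Gamma$. This is a closed manifold of dimension $D=n(n-1)/2$, connected if $\Gamma\neq1$. A point of $X$ is an unordered orthonormal basis whose vectors are labelled by classes. The separating matrices give

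$$\nu=\frac{2^n\,n!}{n_1!\cdots n_r!}$$

points of $X$. Define

$$\Psi=\prod_{a=1}^r \frac{n^{\lfloor n_a/2\rfloor}}{n_a^{\,n_a/4}},\qquad \Theta=\prod_{a=1}^r\frac{n_a^{\,3n_a/4}}{n^{\lceil n_a/2\rceil}}. \tag{3}$$

All implied constants below are absolute. Since $(m/e)^m\le m!\le m^m$,

$$\Psi/\nu=e^{O(n)}\,\Theta. \tag{4}$$

We write $b(Y)=\dim H_*(Y;\mathbb F_2)$. Recall that $b(O(w))=2^w$ and that $SO(w)$ has a cell structure with $2^{w-1}$ cells [10, §3.D].

**Lemma 1** *Let $n\ge3$.*

i) *If the sources within each class are identically distributed, every contrast defines a function on $X$.*

ii) *For every smooth $F$ on $X$ there is a smooth function $\Phi$ of the 3rd-order cumulants with $\Phi(\mathbf Q\mathbf s)=F(\mathbf Q\Gamma)$ for all admissible sources.*

iii) *If $\Gamma\ne1$ and $X$ has a Morse function with $m$ critical points, some regular $\Phi$ of this kind has $2^nn!\max\{0,m/\nu-1\}$ spurious equilibria. When $m\le\nu$, its equilibria are exactly the separating matrices.*

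**Proof of Lemma 1:**

i) For $\mathbf P\in\Gamma$, the vectors $\mathbf Q\mathbf P\mathbf s$ and $\mathbf Q\mathbf s$ have the same distribution.

ii) The cumulant tensor of $\mathbf y$ is $T=\sum_j\kappa_j\mathbf q_j^{\otimes3}$, where the $\mathbf q_j$ are the columns of $\mathbf Q$. The matrix $\mathbf B$ with entries $B_{il}=\sum_{j,k}T_{ijk}T_{ljk}$ equals $\sum_j\kappa_j^2\mathbf q_j\mathbf q_j^T$. Put $h(\lambda)=a/\sqrt\lambda$ for $\sqrt\lambda\in I_a$. Applying $h(\mathbf B)$ to the first index of $T$ gives

$$\widehat T=\sum_j c_j\,\mathbf q_j^{\otimes3},$$

where $c_j\in\{1,\dots,r\}$ is the class of $s_j$. This tensor is a smooth function of $T$, and it does not involve the values $\kappa_j$.

The map $\mathbf Q\mapsto\widehat T$ is an orbit map of $O(n)$. If $\mathbf Q$ is in the stabilizer, the entries $(i,l,l)$ give

$$\mathbf Q\,\mathrm{diag}(c)\,(\mathbf Q\circ\mathbf Q)^T=\mathrm{diag}(c),$$

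where $\circ$ is the entrywise product. By [6, Lemma 1], an orthogonal solution of this equation is a signed permutation matrix. It must then have positive entries on its support and preserve the classes. Hence the stabilizer is $\Gamma$, and $\widehat T$ embeds $X$ as a compact submanifold of the space of tensors. Extend $F$ smoothly to that space and set $\Phi=F(\widehat T)$.

iii) The number $\nu$ is even, and so is $m$, because $X$ has Euler characteristic zero. If $m<\nu$, introduce cancelling pairs of critical points until there are $\nu$. On a connected manifold of dimension at least two, a diffeomorphism can carry any finite list of distinct points to any other list of the same length. Carry $\nu$ critical points to the separating points and apply ii). Each remaining critical point lifts to $|\Gamma|=2^nn!/\nu$ matrices. □

The next lemma gives the lower bound. Let $Z\subset\mathbb F_2^d\setminus\{0\}$. A *pattern on $Z$* is a list $\mathcal V_1,\dots,\mathcal V_r$ of sets of subspaces of $\mathbb F_2^d$ with two properties:

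- $\sum_{V\in\mathcal V_a}|V|=n_a$ for each $a$;
- over the whole list, the sets $V\setminus\{0\}$ are disjoint and have union $Z$.

**Lemma 2** *For every $Z$,*

$$b(X)\ \ge\sum_{\text{patterns on }Z}2^{\,n-\sum_V\dim V}. \tag{5}$$

*Moreover, $b(X)\ge2^{-8n}\Psi$.*

**Proof of Lemma 2:** Assume that a pattern exists. Every pattern then has $w=n-|Z|$ subspaces. Write

$$\mathbb R^n=\mathbb R^w\oplus\bigoplus_{\chi\in Z}\mathbb R\,\mathbf e_\chi .$$

Let $g\in G=\mathbb F_2^d$ fix $\mathbb R^w$ and multiply $\mathbf e_\chi$ by $(-1)^{\chi\cdot g}$. This defines an action on $X$. The Smith–Floyd inequality [2, Ch. III] states that $b(X)\ge b(X^G)$ for a smooth action of a finite 2-group on a closed manifold.

A labelled basis is fixed exactly when $G$ permutes its vectors within classes. Let a basis vector $\mathbf q$ have stabilizer $V^\perp$. Then $g\mapsto\langle g\mathbf q,\mathbf q\rangle$ is the indicator function of $V^\perp$. By Fourier inversion, this is equivalent to

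$$\mathbf q=|V|^{-1/2}\Big(\mathbf v+\sum_{\chi\in V\setminus\{0\}}\pm\,\mathbf e_\chi\Big),\qquad \mathbf v\in\mathbb R^w,\quad\|\mathbf v\|=1 .$$

The orbit of such a vector is an orthonormal basis of the span of $\mathbf v$ and these $\mathbf e_\chi$. The orbit determines $\mathbf v$, and each $\mathbf v$ belongs to $2^{|V|-1-\dim V}$ orbits. Orbits for different members of a pattern are orthogonal exactly when their vectors $\mathbf v$ are orthogonal.

The fixed points with a given pattern therefore form $2^{n-w-\sum\dim V}$ copies of $O(w)$. They are open and closed in $X^G$, because the stabilizers of the basis vectors are locally constant there. This proves (5).

For the second claim, choose $4n\le2^d<8n$ and write $n_a=4l_a+2e_a+o_a$ with $e_a,o_a\in\{0,1\}$. Give class $a$ exactly $l_a$ subspaces of dimension two, $e_a$ of dimension one and $o_a$ of dimension zero. Choose them one at a time.

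At each step, the set $U$ consisting of $0$ and the vectors already used has at most $n$ elements. There are at least $3n$ choices of $u\notin U$, and then at least $2n$ choices of $v\notin U\cup(U+u)$. A two-dimensional subspace has six ordered bases, so at least $n^2$ such subspaces are available. At least $n$ one-dimensional subspaces are available. The number of resulting patterns is thus at least

$$\prod_a \frac{n^{2l_a+e_a}}{l_a!}\ge\Psi .$$

There are at most $2^{8n}$ possible sets $Z$, and each term of (5) is at least 1. □

Since $X$ is not simply connected, the upper bound requires homology with twisted coefficients. Fix a prime $p$ and put $t=1-1/n$. For a finite group $G$ define

$$\gamma(G)=\sup_M\frac1{\dim M}\sum_{i\ge0}t^i\dim H_i(G;M),$$

where $M$ runs over the non-zero finite-dimensional $\mathbb F_pG$-modules. We use four standard facts [4].

- (a) $\gamma(G)\le\gamma(N)\gamma(G/N)$ for $N$ normal in $G$, by the Lyndon–Hochschild–Serre spectral sequence.
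- (b) $\gamma(H)\le[G:H]\,\gamma(G)$ for a subgroup $H$, by Shapiro's lemma.
- (c) $\gamma(G)\le\gamma(H)$ if $p$ does not divide $[G:H]$, by the transfer.
- (d) $\gamma(G)\le 1/(1-t)=n$ for cyclic $G$, by the periodic resolution.

**Lemma 3** *For every prime $p$ and $1\le m\le n$,*

$$\gamma(S_m)\le30^m\,n^{\lfloor m/2\rfloor}\,m^{-m/4}.$$

**Proof of Lemma 3:** Put $\alpha_m=\gamma(S_m)$, $\alpha_0=1$ and $l=\lfloor m/p\rfloor$. The wreath product $G=C_p\wr S_l$ has index prime to $p$ in $S_m$, so $\alpha_m\le\gamma(G)$.

Let $P_*$ be the free resolution of $\mathbb F_p$ over $\mathbb F_pC_p$ with one generator in each degree. As in Nakaoka [12], $P_*^{\otimes l}$ is a resolution of $\mathbb F_p$ by $G$-modules. It has one summand for each sequence $(l_0,l_1,\dots)$ with sum $l$, where $l_d$ counts the tensor factors of degree $d$. This summand has degree $\sum_d d\,l_d$ and is induced from a one-dimensional sign module of $\prod_dS_{l_d}$.

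Apply Shapiro's lemma and (a) to the spectral sequence
$$H_j\big(G;(P^{\otimes l})_i\otimes M\big)\Rightarrow H_{i+j}(G;M).$$
This gives

$$\alpha_m\le\sum_{l_0+l_1+\dots=l}\ \prod_{d\ge0}t^{d\,l_d}\alpha_{l_d}. \tag{6}$$

Let $R_k(z)=\sum_{m<p^k}\alpha_mz^m$, so that $R_0=1$. For $0\le z\le1/2$, (6) gives

$$R_{k+1}(z)\le\frac1{1-z}\prod_{d\ge0}R_k(t^dz^p).$$

We have $-\log(1-z)\le2z$ and $\sum_dt^{dp^j}\le n$. Induction on $k$ therefore yields

$$\log R_k(z)\le2\sum_{j\ge0}n^jz^{p^j}. \tag{7}$$

Suppose that $0<\zeta\le1$ satisfies $n^j\zeta^{p^j}\le m$ for all $j\geq 0$. Taking $z=\zeta/2$ in (7) and using $\sum_j2^{-p^j}<1$, we obtain

$$\alpha_m\le(2e^2)^m\zeta^{-m}. \tag{8}$$

The value $\zeta=(m/n^2)^{1/4}$ is allowed for every $p$. It suffices to check $p=2$. The terms for $j=0,1,2$ are then $\zeta,\sqrt m,m$, and each later ratio of consecutive terms is at most $n\zeta^4\le1$. Thus

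$$\alpha_m\le(2e^2)^m\,n^{m/2}\,m^{-m/4}.$$

Since $4e^2<30$, this proves the lemma for even $m$. It also covers odd $m>\sqrt n$, where $\sqrt n\le2^m$. The case $m=1$ is trivial.

Now let $m$ be odd with $3\le m\le\sqrt n$. If $p=2$, then $\alpha_m\le\alpha_{m-1}$ by (c), and the claim follows from $m^m\le16^m(m-1)^{m-1}$. If $p\ge3$, the value $\zeta=(m/n)^{1/3}$ is allowed. Indeed, for $p=3$ the term $j=1$ equals $m$, and later ratios are at most $n\zeta^6\le1$. Now (8) gives the claim, because $m/3\le(m-1)/2$. □

The next two lemmas turn a homology bound into a Morse function. They are a coarse quantitative form of the methods of [14, 15].

**Lemma 4** *Let $\pi$ be a finite group and $\mathbf H$ a rectangular matrix over $R=\mathbb Z\pi$. Suppose that for every prime $p$ and every simple $\mathbb F_p\pi$-module $M$, the map induced by $\mathbf H$ on columns over $M$ has rank at least $3\dim M$. Then elementary row and column operations can make the first column of $\mathbf H$ equal to $(1,0,\dots,0)^T$.*

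**Proof of Lemma 4:** The hypothesis forces $\mathbf H$ to have at least three rows and three columns. Call a column *unimodular* if its entries generate $R$ as a left ideal. Bass's stable range theorem [1] implies that the group generated by elementary matrices over $\mathbb Z\pi$ is transitive on unimodular columns of any length at least three. It therefore suffices to find $\mathbf u$ with $\mathbf H\mathbf u$ unimodular, since $\mathbf u$ is then unimodular too.

Modulo its radical, $\mathbb F_p\pi$ is a product of matrix algebras over finite fields. In each factor the rank hypothesis lets us solve $\mathbf L\mathbf H\mathbf Y=\mathbf I_2$. Invertibility lifts through the radical, so there are matrices over $R$ with

$$\mathbf L_p\mathbf H\mathbf Y_p\equiv\mathbf I_2\pmod p .$$

Put $\mathbf L=\mathbf L_2$. The matrix $\mathbf L\mathbf H\mathbf Y_2$ acts on the lattice $R^2$ with odd determinant, so it is invertible over $\mathbb Q\pi$. Clearing denominators gives $\mathbf Y$ over $R$ and an integer $k\ge1$ with $\mathbf L\mathbf H\mathbf Y=k\mathbf I_2$.

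By the Chinese remainder theorem, choose $\mathbf u_0$ congruent to the first column of $\mathbf Y_p$ modulo each prime $p\mid k$. Put $\mathbf u=\mathbf u_0+k\mathbf Y(z_1,z_2)^T$. Then

$$\mathbf L\mathbf H\mathbf u=(v_1+k^2z_1,\ v_2+k^2z_2)^T,$$

where $(v_1,v_2)^T=\mathbf L\mathbf H\mathbf u_0$. For a large integer $z_1$, the first entry is invertible over $\mathbb Q\pi$. It is therefore invertible modulo all but finitely many primes. Choose $z_2\in R$ so that the second entry is $1$ modulo each exceptional prime not dividing $k$.

Let $J$ be the left ideal generated by the entries of $\mathbf H\mathbf u$. We have $J+pR=R$ for $p\mid k$ by the choice of $\mathbf u_0$, and for all other $p$ by the choice of $z_1,z_2$. The finitely generated abelian group $R/J$ is thus divisible by every prime. Hence it is zero. □

**Lemma 5** *Let $Y$ be a closed connected manifold of dimension $D\ge10$ with $\pi_2(Y)=0$. Suppose that $\pi=\pi_1(Y)$ is finite and has a presentation with $g$ generators and relations in total. Suppose also that*

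$$\dim H_*(Y;M)\le\beta\dim M$$

*for every prime $p$ and simple $\mathbb F_p\pi$-module $M$. Then $Y$ has a Morse function with one local minimum and at most $4g+2+D(2\beta+6)$ critical points.*

**Proof of Lemma 5:** We use two standard facts from the proof of the $s$-cobordism theorem [11, 17], valid in these dimensions.

- *Trading.* If a cobordism is 2-connected relative to its lower boundary, its handles of index at most 2 can be removed at the cost of new handles of index at most 4.
- *Cancellation.* Let $\partial_k$ be the boundary matrix over $\mathbb Z\pi$ from $k$-handles to $(k-1)$-handles, with $4\le k\le D-3$. Handle slides realize all elementary operations on $\partial_k$. If a column is $(1,0,\dots,0)^T$, the corresponding pair of handles can be removed.

By general position, $Y$ contains two disjoint handlebodies thickening the presentation 2-complex, each inducing an isomorphism on $\pi_1$. Their complement is a cobordism. Since the cores have codimension at least 8, this cobordism has $\pi_2=0$, and both of its ends carry its fundamental group isomorphically. It is therefore 2-connected relative to either end.

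Trading from both ends gives a handle decomposition of $Y$ whose numbers $c_k$ of $k$-handles satisfy

$$c_0=c_D=1,\qquad c_1+c_2=c_{D-1}+c_{D-2}=g.$$

Among such decompositions, take one with the fewest handles.

Put $\rho_k(M)=\mathrm{rank}(\partial_k\otimes M)/\dim M$ and $\beta_k(M)=\dim H_k(Y;M)/\dim M$. Then

$$c_k=\beta_k(M)+\rho_k(M)+\rho_{k+1}(M). \tag{9}$$

By minimality and Lemma 4, for each $4\le k\le D-3$ there is a simple module $M_k$, at some prime, with $\rho_k(M_k)<3$.

Let $\epsilon_k=c_k-c_{k-1}+\dots\pm c_0$. Equation (9) gives $\epsilon_k\le\rho_{k+1}(M)+\beta$ for every simple $M$. Taking $M=M_{k+1}$, we find $\epsilon_k\le\beta+3$ for $3\le k\le D-4$. Hence

$$c_k=\epsilon_k+\epsilon_{k-1}\le2\beta+6\qquad(4\le k\le D-4).$$

Applying (9) to $M_4$ and $M_{D-3}$ gives $c_3\le\beta+3+c_2$ and $c_{D-3}\le\beta+3+c_{D-2}$. Summing these bounds proves the lemma. □

**Theorem 1 (Main Theorem)** *There is an absolute constant $C$ such that, for $n\ge5$ and all class sizes,*

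$$\max\{0,\ C^{-n}\Theta-1\}\ \le\ \sigma\ \le\ \max\{0,\ C^{n}\Theta-1\}. \tag{10}$$

*The upper bound holds for a smooth function of the 3rd-order cumulants whose stable equilibria are all separating. If $C^n\Theta\le1$, its equilibria are exactly the separating matrices, and (1) converges exponentially to separation from every initial $\mathbf Q\in O(n)$.*

**Proof of Main Theorem:**

i) *Lower bound.* Choose sources that are identically distributed within each class. By Lemma 1, a regular contrast defines a Morse function on $X$. By the Morse inequalities and Lemma 2, it has at least $2^{-8n}\Psi$ critical points. At most $\nu$ of them are separating. Thus $\sigma\ge2^{-8n}\Psi/\nu-1$, and (4) applies.

ii) *Upper bound.* If $\Gamma=1$, apply Lemma 1 ii) to $F(\mathbf Q)=\mathrm{tr}(\mathbf N\mathbf Q\mathbf N\mathbf Q^T)$ with $\mathbf N=\mathrm{diag}(1,\dots,n)$. Its critical points are exactly the signed permutation matrices, and they are nondegenerate [3].

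Otherwise $X=SO(n)/\Gamma^+$, where $\Gamma^+$ consists of the even permutations in $\Gamma$. The universal cover of $X$ is $\mathrm{Spin}(n)$. Hence $\pi_2(X)=0$, and $\pi=\pi_1(X)$ is a central extension of $\Gamma^+$ by $C_2$. The Coxeter presentation of $\Gamma$ has $O(n^2)$ generators and relations. This order of size is preserved on passing to a subgroup of index two and then to a central extension by $C_2$. So we may take $g=O(n^2)$.

Facts (a), (b), (d) and Lemma 3 give, at every prime,

$$\gamma(\pi)\le2n\prod_a\gamma(S_{n_a})\le2n\,30^n\,\Psi .$$

Consider the spectral sequence of the universal covering,

$$H_i\big(\pi;H_j(\mathrm{Spin}(n);\mathbb F_p)\otimes M\big)\Rightarrow H_{i+j}(X;M).$$

Only degrees $i\le D$ contribute to the limit, and $t^{-D}\le e^{n/2}$. Also $\mathrm{Spin}(n)$ has a cell structure with $2^n$ cells. Therefore

$$\frac{\dim H_*(X;M)}{\dim M}\le e^{n/2}\,2^n\,\gamma(\pi)\le e^{O(n)}\Psi .$$

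Lemma 5 gives a Morse function on $X$ with at most $e^{O(n)}\Psi$ critical points and one local minimum. Apply Lemma 1 iii), including this minimum among the points sent to separating ones. Equation (4) completes the proof. □

**Corollary 1** *There is an absolute $c>0$ such that the following hold for $n\ge5$.*

i) *If $n_a\le cn^{2/3}$ for all $a$, then $\sigma=0$.*

ii) *If $r\le cn^{1/3}$, then $\sigma\ge2^n-1$.*

iii) *If $r=1$, then $\sigma+1=n^{n/4}e^{O(n)}$.*

**Proof of Corollary 1:** In case i), (3) gives $\Theta\le c^{3n/4}$. In case ii), convexity gives $\prod_an_a^{n_a}\ge(n/r)^n$, so for $c\le 1$,

$$\Theta\ge(n/r)^{3n/4}\,n^{-(n+r)/2}\ge c^{-3n/4}e^{-n}.$$

Both claims follow from (10) for small $c$. In case iii), $\Theta=n^{3n/4-\lceil n/2\rceil}$. □

For classes of equal size, the threshold is thus of order $n^{2/3}$ sources per class, or $n^{1/3}$ classes.

## 4 Examples

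### 4.1 Example 1: At Most Five Sources

Under the hypothesis of [6], $\sigma=0$ for $2\le n\le5$.

For $n=2$, take the determinant of the cumulant matrix of [6]:

$$\Phi=E\{y_1^3\}E\{y_2^3\}-E\{y_1y_2^2\}E\{y_1^2y_2\}.$$

If the first row of $\mathbf Q$ is $(\cos\theta,\sin\theta)$, then $\Phi=\pm\kappa_1\kappa_2\cos2\theta$. Its critical points are nondegenerate and separating.

For $n=3,4,5$ we use fibre bundles. If the base and fibre have Morse functions with $m$ and $m'$ critical points, the total space has one with $mm'$. One pulls back the first function and perturbs it along its critical fibres.

The map $\mathbf Q\mapsto n^{-1/2}\sum_j\mathbf q_j$ fibres $X$ over $S^{n-1}$, with fibre $SO(n-1)/A_n$. For $n=3$ this fibre is a circle. The Seifert manifolds $SO(3)/A_4$ and $SO(3)/A_5$ have Heegaard genus two, so each has a Morse function with six critical points. A surjective homomorphism $SO(4)\to SO(3)$ is injective on the simple group $A_5$, because its kernel $S^3$ has only one involution. It makes $SO(4)/A_5$ an $S^3$-bundle over $SO(3)/A_5$.

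We obtain Morse functions on $X$ with $4$, $12$ and $24$ critical points. Each number is less than $\nu=2^n$, so Lemma 1 applies.

### 4.2 Example 2: Fifty Sources

Under the same hypothesis, $\sigma>0$ for $n=50$.

Let $Z=\mathbb F_2^5\setminus\{0\}$, viewed as a projective space. It has 31 points and 155 lines, with 15 lines through each point. Six disjoint lines and the 13 remaining points form a pattern with $n=6\cdot4+13\cdot2=50$ and $\sum\dim V=25$. By (5), it suffices to find more than $2^{25}$ sets of six disjoint lines.

Two disjoint lines span a hyperplane, and each of its nine other points lies on one line meeting both. Call three disjoint lines *flat* if they lie in a hyperplane. A flat triple has three common transversals, and any other triple has one. By inclusion–exclusion, the number of lines avoiding $j$ disjoint lines with $\varphi$ flat triples is

$$155-45j+\binom{3j}2-j-\binom j3-2\varphi .$$

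For $j=0,\dots,5$ this equals $155,\ 112,\ 78,\ 52-2\varphi,\ 33-2\varphi,\ 20-2\varphi$.

Choose the first four lines with no flat triple. The hyperplane of two disjoint lines contains six lines disjoint from both, two through each remaining point. This leaves $78-6=72$ choices for the third line and at least $52-3\cdot4=40$ for the fourth. There are then 33 choices for the fifth.

Two flat triples among these five lines cannot share two lines, since three of the first four would then be flat. Hence $\varphi\le2$, and there are at least 16 choices for the sixth line. The number of sets is at least

$$\frac{155\cdot112\cdot72\cdot40\cdot33\cdot16}{6!}=36\,664\,320>2^{25}.$$

### 4.3 Example 3: Symmetric Sources

The tolerance of large classes depends on skewness. Suppose instead that all sources are symmetric and that two have the same distribution. Every contrast then descends to $X'=O(n)/\Gamma'$, where $\Gamma'$ is the product of the dihedral group of order 8 and $\{\pm1\}^{n-2}$. There are $n!/2$ separating points in $X'$.

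The mod 2 Poincaré series of $\Gamma'$ is $(1-z)^{-n}$, and that of $BO(n)$ is $\prod_{i\le n}(1-z^i)^{-1}$. In the fibration $X'\to B\Gamma'\to BO(n)$, the fundamental group of the base is $C_2$, whose modules over $\mathbb F_2$ are extensions of trivial ones. The Serre spectral sequence therefore gives

$$b(X')\ge\prod_{i=1}^n\frac{1-z^i}{1-z}\qquad(0<z<1).$$

Letting $z\to1$ gives $b(X')\ge n!$. Any contrast that is a Morse function for these sources thus has at least $2^nn!$ spurious equilibria.

### 4.4 Example 4: Auxiliary Weights and Degenerate Equilibria

The network of [6] has auxiliary weights, and its equilibria are degenerate. Either freedom alone removes the obstruction. Let $r=1$ and $n\ge3$.

One auxiliary weight $u\in\mathbb R$ is enough. Take a Morse function $F$ on $X$. A compactly supported diffeomorphism of $X\times\mathbb R$ moves all critical points of $F+u^2$ into the line over one separating point. Lemma 1 ii) holds with the parameter $u$, by the same proof. The resulting contrast is proper and bounded below, and all its equilibria are nondegenerate and separating.

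If degeneracy is allowed, no auxiliary weight is needed. Takens [16] showed that a closed connected $D$-manifold has a smooth function with at most $D+1$ critical points. Since $D+1\le2^n$, all of them can be moved to separating points.

## 5 Conclusion

We determined, up to constant factors in the size of equal classes, when skewed sources admit a nondegenerate contrast without spurious equilibria. The threshold is $n^{2/3}$ sources per class, whereas one repeated distribution is already an obstruction for symmetric sources. If only non-zero skewness is assumed, a gradient algorithm on $O(n)$ for many sources can avoid spurious equilibria only by using auxiliary weights or degenerate equilibria.

The contrasts of the Main Theorem come from an existence proof, and we have no closed formula for them. The lower bound counts unstable equilibria too, and it does not bound their distance from the separating matrices. For $r=1$, the first $n$ with $\sigma>0$ lies between 6 and 50, and we have not determined it.
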